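# Inference Over Repeated Insertion Models: A Tight Exponent, and Fixed-Parameter Tractability for Mallows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Repeated Insertion Model (RIM) is a family of distributions over rankings that includes the Mallows model. Kenig et al. (2018) compute the probability of a partial order over a RIM with $m$ items in time $O(m^{\mathsf{cw}+2})$, where $\mathsf{cw}$ is the cover width. We reduce this bound to $O(m^{\mathsf{cw}+1})$. For every fixed $\mathsf{cw}\ge 2$, any further reduction of the exponent would give an exponential improvement over exhaustive search for general formula satisfiability. For Mallows we go much further: the probability of any partial order on $n$ of the $m$ items can be computed exactly in time $f(n)\cdot m^2$, regardless of its cover width. This does not extend to general RIM under standard assumptions, since there the problem is #W[1]-hard in $n$, even for chains.

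## Introduction

Voters and customers rarely rank all the alternatives available to them. What they reveal is typically a partially ordered set (poset) on a small part of a large catalog. To fit a ranking model to such data, or to make predictions with it, one needs the probability that a random ranking agrees with a poset (Lu and Boutilier 2014).

We consider this task for the Mallows model (Mallows 1957) and for its generalization RIM (Doignon, Pekeč, and Regenwetter 2004). Under the uniform distribution it amounts to counting linear extensions, which is #P-complete (Brightwell and Winkler 1991). That case is polynomial when the cover graph has bounded treewidth (Kangas, Koivisto, and Salonen 2020), although it is fixed-parameter intractable in the treewidth (Eiben et al. 2016). It was recently solved in subexponential time (Tandon 2026). Under the uniform distribution, however, items outside the poset can be ignored. Under Mallows and RIM they affect the answer.

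The closest work is that of Kenig et al. (2018), whose algorithm RIMDP runs in time $O(m^{\mathsf{cw}+2})$. They ask whether inference is fixed-parameter tractable (FPT) in the cover width. Ping, Stoyanovich, and Kimelfeld (2020) study the broader problem of matching label patterns. They give specialized solvers for bipartite patterns, and report a general bound of $O(2^nm^n)$ for a pattern with $n$ nodes. In both general bounds the degree in $m$ grows with the poset, and we know of no earlier exact algorithm that avoids this for Mallows. Crane and DeSalvo (2015) likewise note the absence of a general formula for the probability of a pattern at non-consecutive positions of a Mallows permutation.

**Contributions.** (1) We compute the probability of any poset over any RIM in time $O(m^{\mathsf{cw}+1})$ (Theorem 2). (2) Over Mallows, we compute the probability of any poset on $n$ items in time $2^{O(n^4\log n)}m^2$, for every dispersion (Theorem 3). (3) We show that the exponent in (1) is optimal unless formula satisfiability has a much faster algorithm than we know of. We also show that inference over general RIM is #W[1]-hard in $n$, which answers the question of Kenig et al. negatively even for this larger parameter (Theorem 4).

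## Preliminaries

**Orders and rankings.** We fix a reference ranking $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$ and write $A^i=\{\sigma_1,\dots,\sigma_i\}$. A poset $\succ$ is defined on a set $A_\succ$ of $n$ of these items. It is given by its *cover graph*, which has an edge from $a$ to $b$ when $a\succ b$ and no item lies strictly between them. A ranking is *compatible* with $\succ$ if it puts $a$ before $b$ for each such edge. All intervals below consist of integers.

**RIM.** The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ inserts $\sigma_1,\dots,\sigma_m$ in turn into an initially empty list. Item $\sigma_i$ independently takes position $j_i\in[1,i]$ with probability $\Pi(i,j_i)$, and the items at positions $j_i$ and above move by one. Our goal is to compute

$$\Pr(\succ\mid\boldsymbol\sigma,\Pi)=\sum_{\langle j_1,\dots,j_m\rangle}\ \prod_{i=1}^m\Pi(i,j_i),\tag{1}$$

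where the sum ranges over the insertion vectors that produce a compatible ranking. The right side makes sense for weights in any commutative ring.

**The Mallows model.** For $\phi\in(0,1]$, the model $\mathcal M(\boldsymbol\sigma,\phi)$ gives a ranking $\boldsymbol\tau$ the probability $\phi^{d(\boldsymbol\tau,\boldsymbol\sigma)}/Z$. Here $d$ counts the pairs of items of $\boldsymbol\tau$ on which the two rankings disagree, and $Z=\prod_{i=1}^m(1+\phi+\dots+\phi^{i-1})$. This is the RIM with $\Pi(i,j)\propto\phi^{i-j}$. We take $\phi$ to be rational.

**Cover width.** Following Kenig et al., let $D^i$ contain each $a\in A^i$ that is comparable to some $b\notin A^i$ with no item of $A^i$ strictly between them. The *cover width* is $\mathsf{cw}=\max_i|D^i|$, and it is at most $n$.

Equivalently, $D^i$ consists of the items of $A^i$ that have a cover-graph neighbor outside $A^i$. Indeed, such a neighbor can serve as $b$. Conversely, the first step of a saturated chain from $a$ to $b$ must leave $A^i$. In particular, $D^i\subseteq D^{i-1}\cup\{\sigma_i\}$ and $D^0=D^m=\emptyset$. We assume that $\succ$ has at least one relation, so $1\le\mathsf{cw}<m$.

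**Cost model.** As in the bound for RIMDP, arithmetic operations and table accesses have unit cost. A *ring algorithm* uses the entries of $\Pi$ only through addition, subtraction and multiplication, with integer constants, and never branches on the resulting values. RIMDP is a ring algorithm, and so is the algorithm of the next section.

## A Faster Algorithm for Bounded Cover Width

Like RIMDP, we follow the insertion process and record the positions of $D^i$. RIMDP tries all $i$ insertion positions from every state. We instead group these positions into at most $\mathsf{cw}+1$ intervals and treat each in constant time, using the standard devices of prefix sums and difference arrays.

For a placement $\boldsymbol\upsilon:D^i\to[1,i]$, let $q_i[\boldsymbol\upsilon]$ be the probability that the first $i$ insertions respect all cover edges inside $A^i$ and place $D^i$ according to $\boldsymbol\upsilon$. Then $q_0[\emptyset]=1$, and $q_m[\emptyset]$ is the answer.

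Consider an injective placement $\boldsymbol\upsilon$ of $D^{i-1}$, with positions $x_1<\dots<x_b$. Put $x_0=0$ and $x_{b+1}=i$. For $s\in[0,b]$, *gap* $s$ is the set of insertion positions $(x_s,x_{s+1}]$.

Every insertion in gap $s$ puts $\sigma_i$ after the first $s$ recorded items and before the others, which move by one. Let $\boldsymbol\upsilon^s$ be the resulting placement of $D^i\setminus\{\sigma_i\}$. The gap is *legal* if these insertions respect all cover edges between $\sigma_i$ and $A^{i-1}$. The other endpoints of these edges lie in $D^{i-1}$, so legality depends only on $\boldsymbol\upsilon$ and $s$.

**Example 1.** *Let $i=6$ and $\boldsymbol\upsilon=\{\sigma_2\mapsto2,\sigma_4\mapsto4\}$. The gaps are $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. If $\sigma_2$ covers $\sigma_6$ and $\sigma_6$ covers $\sigma_4$, then only the middle gap is legal. Both of its positions leave $\sigma_2$ at 2 and move $\sigma_4$ to 5.*

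```
Algorithm GapDP
 1: q_0[∅] := 1
 2: for i = 1,...,m do
 3:    set the arrays q_i and Δ to zero
 4:    F(j) := Π(i,1) + ... + Π(i,j), for j = 0,...,i
 5:    for all injective placements υ of D^(i-1) and legal gaps s do
 6:       if σ_i ∉ D^i then
 7:          q_i[υ^s] += q_(i-1)[υ] · (F(x_(s+1)) − F(x_s))
 8:       else
 9:          Δ[υ^s, x_s + 1]     += q_(i-1)[υ]
10:          Δ[υ^s, x_(s+1) + 1] −= q_(i-1)[υ]
11:    if σ_i ∈ D^i then
12:       for all placements υ' of D^i \ {σ_i} and j = 1,...,i do
13:          q_i[υ' ∪ {σ_i ↦ j}] := Π(i,j) · (Δ[υ',1] + ... + Δ[υ',j])
14: return q_m[∅]
```
*Figure 1: Computing $\Pr(\succ\mid\boldsymbol\sigma,\Pi)$.*

**Theorem 1 (Correctness).** *GapDP computes $q_i$ for every $i\in[0,m]$.*

*Proof.* We use induction on $i$. The rankings counted at step $i$ arise, once each, by inserting $\sigma_i$ into a legal gap of a ranking counted at step $i-1$.

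If $\sigma_i\notin D^i$, then all insertions in gap $s$ yield $\boldsymbol\upsilon^s$, and line 7 adds their total probability. Otherwise, lines 9–10 contribute $q_{i-1}[\boldsymbol\upsilon]$ to the sum in line 13 when $\boldsymbol\upsilon'=\boldsymbol\upsilon^s$ and $x_s<j\le x_{s+1}$, and contribute zero in all other cases. Multiplying by $\Pi(i,j)$ gives the required value. ∎

**Theorem 2.** *For every RIM and every poset, GapDP computes $\Pr(\succ\mid\boldsymbol\sigma,\Pi)$ in time $O(m^{\mathsf{cw}+1})$, with an absolute implied constant.*

*Proof.* Let $k=\mathsf{cw}$. The arrays of step $i$ have $O(i^k)$ entries. This includes $\Delta$, which is needed only when $|D^i\setminus\{\sigma_i\}|\le k-1$. With running sums, lines 3–4 and 11–13 take time $O(i^k)$.

In line 5, enumerate each placement as an increasing tuple of positions together with an ordering of $D^{i-1}$. Its legal gaps form an interval that can be found in time $O(k)$. The placements $\boldsymbol\upsilon^s$ and $\boldsymbol\upsilon^{s+1}$ differ in at most one coordinate, so successive array addresses take constant time. Step $i$ therefore costs $O((k+1)i^k)$. Finally,

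$$\sum_{i=1}^m(k+1)i^k\le m^{k+1}+(k+1)m^k\le2m^{k+1}.\qquad∎$$

## Small Posets Over Mallows

Over Mallows, the cover width can be removed from the exponent of $m$ altogether.

**Theorem 3.** *For every $\phi\in(0,1]$ and every poset $\succ$ on $n$ of the $m$ items, $\Pr(\succ\mid\boldsymbol\sigma,\phi)$ can be computed exactly and deterministically in time $2^{O(n^4\log n)}m^2$. The number of bit operations is $2^{O(n^4\log n)}$ times a fixed polynomial in $m$ and the length of $\phi$.*

**Example 2.** *Suppose that $\succ$ consists of $n/2$ disjoint comparisons, each between the first and the second half of $\boldsymbol\sigma$. Then $\mathsf{cw}=n/2$. For fixed $n$, the bound for RIMDP is $O(m^{n/2+2})$, whereas Theorem 3 gives $O(m^2)$.*

If $\phi=1$, we count the compatible rankings of $A_\succ$ and divide by $n!$. So assume $\phi<1$. There are at most $n!$ compatible rankings $\boldsymbol\pi$ of $A_\succ$. It therefore suffices to fix one and compute

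$$\mathrm U(\boldsymbol\pi)=\sum_{\boldsymbol\tau\text{ inducing }\boldsymbol\pi}\phi^{d(\boldsymbol\tau,\boldsymbol\sigma)}.$$

We encode the table of a dynamic program as a polynomial. We then show that the program can be run on a set of evaluations of this polynomial whose size depends only on $n$.

### A Generating Polynomial

Call the items outside $A_\succ$ *free*. A free item is in *block* $\alpha\in[0,n]$ if exactly $\alpha$ items of $A_\succ$ precede it in $\boldsymbol\sigma$. It is in *slot* $\beta\in[0,n]$ of a ranking if exactly $\beta$ items of $A_\succ$ precede it there. In a ranking that induces $\boldsymbol\pi$, the *cell* $(\alpha,\beta)$ determines the number $c_{\alpha\beta}$ of disagreeing pairs that the free item forms with $A_\succ$.

Let $x(\boldsymbol\tau)$ be the matrix that counts the free items of $\boldsymbol\tau$ in each cell. For a matrix $x$, write $N_\beta(x)$ for the sum of column $\beta$, and $N_{\ge\beta}(x)$ for the sum of columns $\beta,\dots,n$. Take one variable $z_{\alpha\beta}$ per cell. For $t\in[0,m-n]$, define

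$$G_t(z)=\sum_{\boldsymbol\tau}\phi^{d(\boldsymbol\tau,\boldsymbol\sigma)}z^{x(\boldsymbol\tau)},$$

where $\boldsymbol\tau$ ranks $A_\succ$ together with the first $t$ free items of $\boldsymbol\sigma$, and induces $\boldsymbol\pi$. Thus $G_0=\phi^{d(\boldsymbol\pi,\boldsymbol\sigma)}$ and $\mathrm U(\boldsymbol\pi)=G_{m-n}(1,\dots,1)$.

Let $T_\beta$ be the substitution that multiplies each variable in columns $\beta,\dots,n$ by $\phi$, so that $T_\beta z^x=\phi^{N_{\ge\beta}(x)}z^x$. Let $T_{n+1}$ be the identity.

**Lemma 1.** *If free item number $t+1$ is in block $\alpha$, then*

$$G_{t+1}=\frac1{1-\phi}\sum_{\beta=0}^n\phi^{c_{\alpha\beta}}z_{\alpha\beta}\,(T_{\beta+1}-\phi T_\beta)\,G_t.$$

*Proof.* The new item follows all present free items in $\boldsymbol\sigma$, so it disagrees with exactly those that it is placed before. Insert it in slot $\beta$ of a ranking with matrix $x$, ahead of exactly $h$ free items of that slot. This adds $c_{\alpha\beta}+N_{\ge\beta+1}(x)+h$ disagreements. Summing over $h\in[0,N_\beta(x)]$ gives the factor

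$$\phi^{c_{\alpha\beta}}\,\frac{\phi^{N_{\ge\beta+1}(x)}-\phi^{N_{\ge\beta}(x)+1}}{1-\phi}.\qquad∎$$

The coefficients of $G_t$ have a product form. For an indeterminate $\theta$, define $(\theta)_r\in\mathbb Q(\theta)$ for all integers $r$ by $(\theta)_0=1$ and $(\theta)_r=(\theta)_{r-1}(1-\theta\phi^r)$. For $r\ge0$ this is a polynomial, and its value $(1)_r$ at $\theta=1$ is nonzero. With $j$ ranging over the cells, put

$$E(x)=\sum_jc_jx_j+\sum_{\alpha<\alpha',\ \beta>\beta'}x_{\alpha\beta}\,x_{\alpha'\beta'},\qquad w_\theta(x)=\phi^{E(x)}\frac{\prod_\beta(\theta)_{N_\beta(x)}}{\prod_j(1)_{x_j}}.$$

If $x$ has a negative entry, we set $w_\theta(x)=0$ instead. In either case $w_\theta(x)$ is a polynomial in $\theta$.

**Lemma 2.** *Let $d_\alpha$ be the number of items in block $\alpha$ among the first $t$ free items. There is a constant $C_t$ such that $G_t=C_t\sum_xw_1(x)z^x$, where $x$ ranges over the integer matrices with row sums $d_0,\dots,d_n$.*

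*Proof.* We use MacMahon's identity (Stanley 2012, Proposition 1.7.1). It states that the sum of $\phi^{\#\text{inversions}}$ over the words with letter multiplicities $r_0,r_1,\dots$ is $(1)_{r_0+r_1+\cdots}/\prod_s(1)_{r_s}$.

A ranking with matrix $x$ is specified by assigning slots to the items of each block, and then ordering each slot. Its disagreeing pairs contribute as follows.

- Pairs inside $A_\succ$ contribute $\phi^{d(\boldsymbol\pi,\boldsymbol\sigma)}$.
- Pairs with one free item, together with free pairs that differ in both block and slot, contribute $\phi^{E(x)}$.
- Pairs inside slot $\beta$, summed over its orderings, contribute $(1)_{N_\beta(x)}/(1-\phi)^{N_\beta(x)}$.
- Pairs inside block $\alpha$ with different slots, summed over the assignments, contribute $(1)_{d_\alpha}/\prod_\beta(1)_{x_{\alpha\beta}}$.

The product is $C_tw_1(x)$, where $C_t=\phi^{d(\boldsymbol\pi,\boldsymbol\sigma)}(1-\phi)^{-t}\prod_\alpha(1)_{d_\alpha}$. ∎

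### Recurrences of Bounded Order

Put $\kappa=n(n+1)$ and $S=(9\kappa)^\kappa+1$. We write $\Gamma$ for any quantity bounded by $2^{O(n^4\log n)}$, such as $S^{O(\kappa)}$.

The next lemma uses the dimension count of Fasenmyer, as developed for multiple $q$-sums by Wilf and Zeilberger (1992). We need a recurrence that also holds at the boundary of the summation range, and the parameter $\theta$ provides it.

**Lemma 3.** *For each $t$ and $\beta\in[0,n]$ there are polynomials $p_0,\dots,p_{S-1}\in\mathbb Q[z]$, not all zero and of degree at most $nS$ in each variable, such that*

$$\sum_{i=0}^{S-1}p_i\cdot T_\beta^{\,i}G_t=0.\tag{2}$$

*Given $\phi^{d_0},\dots,\phi^{d_n}$, they can be computed in time $\Gamma$.*

*Proof.* Let $\mathcal U$ be the set of integer matrices $u$ whose row sums all equal $nS$ and whose entries outside column 0 lie in $[0,S)$. There are $S^\kappa$ such matrices. The entries of each lie in $[0,nS]$ and add up to $B=\kappa S$.

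Let $\mathcal X$ be the set of nonnegative integer matrices with row sums $d_\alpha+nS$. By Lemma 2, for $u\in\mathcal U$ and $i\in[0,S)$,

$$z^uT_\beta^{\,i}G_t=C_t\sum_{x\in\mathcal X}\phi^{iN_{\ge\beta}(x-u)}w_1(x-u)\,z^x.\tag{3}$$

We will find a linear dependence among these $S^{\kappa+1}$ polynomials. For $x\in\mathcal X$ we have, in $\mathbb Q(\theta)$,

$$\phi^{iN_{\ge\beta}(x-u)}w_\theta(x-u)=\eta(x)P_{u,i}(x),\tag{4}$$

where $\eta(x)=\phi^{E(x)}\prod_{\beta'}(\theta)_{N_{\beta'}(x)-B}\big/\prod_j(1)_{x_j}$ is independent of $u$ and $i$, and

$$P_{u,i}(x)=\phi^{E(x-u)-E(x)+iN_{\ge\beta}(x-u)}\cdot\prod_j\prod_{s=0}^{u_j-1}\bigl(1-\phi^{x_j-s}\bigr)\cdot\prod_{\beta'}\prod_{s=N_{\beta'}(u)}^{B-1}\bigl(1-\theta\phi^{N_{\beta'}(x)-s}\bigr).$$

If $x\ge u$ entrywise, then (4) follows from the recursion that defines $(\theta)_r$. If some $x_j<u_j$, then both sides vanish, the right side through the factor with $s=x_j$.

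Regard $P_{u,i}$ as a Laurent polynomial in the quantities $X_j=\phi^{x_j}$. The function $E(x-u)-E(x)$ is affine in $x$, and the coefficient of each $x_j$ is an integer in $[-B,0]$. So the exponents of $X_j$ in the three factors of $P_{u,i}$ lie in $[-B,B]$, $[0,B]$ and $[0,B]$, respectively.

On $\mathcal X$ we may substitute $X_{\alpha0}=\phi^{d_\alpha+nS}/\prod_{\beta'\ge1}X_{\alpha\beta'}$. This leaves $\kappa$ variables, with exponents in $[-4B,4B]$. The number of possible monomials is

$$(8B+1)^\kappa\le(9\kappa)^\kappa S^\kappa<S^{\kappa+1}.$$

Hence there are $\lambda_{u,i}(\theta)\in\mathbb Q[\theta]$, not all zero, with $\sum_{u,i}\lambda_{u,i}(\theta)P_{u,i}=0$. After dividing them by their largest common power of $\theta-1$, some $\lambda_{u,i}(1)$ is nonzero. By (4), every $x\in\mathcal X$ satisfies

$$\sum_{u,i}\lambda_{u,i}(\theta)\,\phi^{iN_{\ge\beta}(x-u)}w_\theta(x-u)=0.$$

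All terms here are polynomials in $\theta$, so we may set $\theta=1$. By (3), the polynomials $p_i=\sum_u\lambda_{u,i}(1)z^u$ satisfy (2).

The linear system for the $\lambda_{u,i}$ has at most $S^{\kappa+1}$ rows and columns, and its entries have degree at most $(n+1)B$ in $\theta$. It can be built, and solved by fraction-free elimination, in time $\Gamma$. ∎

### Evaluation and Interpolation

To use (2) we must divide by its leading coefficient, which may vanish at the points we need. We avoid this by evaluating along a curve through $(1,\dots,1)$ and interpolating.

*Proof of Theorem 3.* First compute the recurrences (2) for all $t$ and $\beta$, in time $\Gamma m$.

Number the cells $0,\dots,K-1$, where $K=(n+1)^2$, and put $L=nS+1$. We use the Kronecker substitution $z_j(y)=y^{L^j}$. It maps each nonzero polynomial with all individual degrees below $L$ to a nonzero polynomial in $y$ of degree below $L^K$. The polynomial $g(y)=G_{m-n}(z(y))$ has degree at most $mL^K$, and $g(1)=\mathrm U(\boldsymbol\pi)$.

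Fix a number $y$. For $v=(v_0,\dots,v_n)$, let $T^v=\prod_\beta T_\beta^{v_\beta}$ and $V_t[v]=(T^vG_t)(z(y))$. We maintain $V_t$ on the box $[0,S)^{n+1}$, starting from the constant table $V_0$. Let $e_0,\dots,e_n$ be the unit vectors, and let $e_{n+1}=0$. Lemma 1 gives

$$V_{t+1}[v]=\frac1{1-\phi}\sum_{\beta=0}^n\phi^{c_{\alpha\beta}+v_0+\dots+v_\beta}\,z_{\alpha\beta}(y)\,\bigl(V_t[v+e_{\beta+1}]-\phi V_t[v+e_\beta]\bigr).$$

An argument $v+e_\beta$ leaves the box only if $v_\beta=S-1$. In that case, let $r$ be the largest index with $p_r\ne0$ in the recurrence for $t$ and $\beta$, and put $v'=v+(1-r)e_\beta$. Applying $T^{v'}$ to (2) yields

$$V_t[v+e_\beta]=-\frac{\sum_{i<r}(T^{v'}p_i)(z(y))\;V_t[v'+ie_\beta]}{(T^{v'}p_r)(z(y))}.\tag{5}$$

Coordinate $\beta$ of $v'+ie_\beta$ equals $S-r+i\in[0,S)$, so all entries on the right are in the box. Unless a denominator vanishes, we thus obtain $g(y)=V_{m-n}[0]$ in time $\Gamma m$.

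At most $m(n+1)S^{n+1}$ denominators occur in (5). The substitution $T^{v'}$ only rescales variables, so each denominator is a nonzero polynomial in $y$ of degree below $L^K$. The run therefore fails for at most $m(n+1)S^{n+1}L^K$ values of $y$.

We try $y=1,2,\dots$ until $mL^K+1$ runs succeed. This takes $\Gamma m$ runs, and Lagrange interpolation then gives $g(1)$ in time $\Gamma m^2$. Summing over $\boldsymbol\pi$ and dividing by $Z$ keeps the total at $\Gamma m^2$.

It remains to bound the lengths of the numbers. Each $V_t[v]$ is the value of an integer polynomial in $\phi$ and $y$, of degree at most $\Gamma m^2$, whose nonnegative coefficients sum to at most $m!$. The recurrences are obtained from minors of the systems in Lemma 3, and the interpolation nodes are at most $\Gamma m$. All numbers therefore have length at most $\Gamma$ times a fixed polynomial in $m$ and the length of $\phi$. ∎

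## Lower Bounds for General RIM

We now show that Theorem 3 is unlikely to hold for general RIM, and that the exponent of Theorem 2 is conditionally optimal.

**Theorem 4.**

1. *Computing $\Pr(\succ\mid\boldsymbol\sigma,\Pi)$ is #W[1]-hard when parameterized by $n$, and hence also by $\mathsf{cw}$, even if $\succ$ is a chain.*
2. *Fix $k\ge2$ and $\varepsilon\in(0,1]$. Suppose that the probability of every chain with $2k$ items and cover width $k$ can be computed in time $O(m^{k+1-\varepsilon})$. The algorithm may be a ring algorithm, or a word-RAM algorithm that reads $O(\log m)$-bit rational probabilities and returns a reduced fraction. Then the satisfying assignments of any Boolean circuit with $v$ inputs, fan-in two and depth $h$ can be counted in time*
$$2^{(1-\varepsilon/(k+1))v+O(h)}\,\mathrm{poly}(v).$$

Formulas of polynomial size can be rebalanced to depth $O(\log v)$ (Spira 1971). Part 2 would therefore give a single $\delta>0$ for which all of them can be solved in time $(2-\delta)^v\mathrm{poly}(v)$. We know of no such algorithm. Assumptions of this type were advocated by Abboud et al. (2016). We do not use the Exponential Time Hypothesis, whose recent refutations concern CNF formulas of bounded clause width (see MIT Hardness Group et al. 2026). For $k=1$, the time in Theorem 2 is already linear in the size of $\Pi$.

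Both parts rest on a simulation of arithmetic formulas. The formulas have variables $u_1,\dots,u_k\in[0,N)$ and binary $+$ and $\times$ gates. Each leaf is a tabulated integer function of a single variable.

**Lemma 4.** *Let $N$ be a power of two, let $J$ be a positive even integer, and let $M=J^2+1$. Given formulas $f_1,\dots,f_t$ of depth at most $h$, one can construct, in $O(m^2)$ operations, a RIM on $m=O(k(N+t4^h))$ items and a chain $\succ$ with $2k$ items and cover width $k$, such that:*

- *$\Pi(i,j)=\omega(i,j)/R_i$, where $\omega(i,j)\in[1,M]$ and $R_i=\sum_j\omega(i,j)$ is coprime to $M$;*
- *$\Pr(\succ\mid\boldsymbol\sigma,\Pi)\prod_iR_i\equiv\sum_{u\in[0,N)^k}f(u)\pmod M$, where $f=f_1+\dots+f_t$.*

*Proof.* The left side of the congruence is the sum (1) with $\omega$ in place of $\Pi$. It therefore suffices to design weights in $\mathbb Z_M$ whose row sums are units, and then to take representatives in $[1,M]$. Unspecified weights are zero.

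*A counter program.* We first express $f$ by a sequence of instructions that act on a counter $c$. The instruction Up branches to $c$ and $c+1$, and Down branches to $c$ and $c-1$. Each branch has weight 1. The instruction Test$(r,g)$ multiplies the weight of a run by $g(u_r,c)$.

Index $3\times3$ matrices by $\{1,3,5\}$. For $a\ne b$, let $I_{ab}(f)$ be the identity matrix with $f$ placed in entry $(a,b)$. For a leaf $g(u_r)$, the following sequence has transition matrix $I_{a,a+2}(g)$:

1. Up.
2. Test with value 1 at $c\in\{1,3,5\}$, value $g(u_r)$ at $c=a+1$, and value 0 elsewhere.
3. Up.
4. Test with the indicator of $c\in\{1,3,5\}$.

Using Down and $a-1$ gives $I_{a,a-2}(g)$. Following Ben-Or and Cleve (1992), we use the identities

$$I_{ab}(f'+f'')=I_{ab}(f')I_{ab}(f''),\qquad I_{ae}(f'f'')=I_{ab}(f')I_{be}(f'')I_{ab}(-f')I_{be}(-f''),$$

which hold for distinct $a,b,e$. The second identity, with $f''=1$, supplies $I_{15}(g)$ and $I_{51}(g)$ for a leaf $g$. By induction on the depth, each $I_{ab}(\pm f_s)$ takes $O(4^h)$ instructions.

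Concatenation gives a program of length $\ell=O(t4^h)$ for $I_{15}(f)$. Its runs from $c=1$ to $c=5$ have total weight $f(u)$. The counter stays in $[0,6]$ as long as the weight is nonzero.

*Storing the state.* Put $H=14N+2\ell$. Begin with $2k(H+1)$ padding items, each inserted at position 1 with weight 1. For $r\in[1,k]$, define an *origin* $o_r=(2r-1)(H+1)$ and a *zone* $[o_r-H,o_r+H]$.

Next insert items $y_1,\dots,y_k$, in this order. Item $y_r$ has weight 1 at each position $o_r+14u_r+2$ with $u_r\in[0,N)$. These insertions do not move the earlier $y$'s, and their row sum $N$ is a unit because $M$ is odd.

Let the *displacement* $\delta_r$ be the position of $y_r$ minus $o_r$. We represent the state $(u,c)$ by $\delta_r=14u_r+2c$ for all $r$. At this point every $u$ is represented once, with $c=1$.

The origins will move deterministically. Each move is by at most the number of items just inserted, and later origins move at least as far as earlier ones. The zones therefore remain disjoint, ordered, and inside the current list. Each instruction will change a displacement by at most 2, so $y_r$ stays in its zone. The rest of the construction depends on a ranking only through the positions of the $y_r$, so we may add the weights of insertions that affect these positions equally.

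*Up and Down.* Insert two items. Both have weight 1 at the last position, and their weights at position 1 are $J$ and $-J$. All the $y_r$ move together by 0, 1 or 2, with total weights $1$, $J-J=0$ and $-J^2\equiv1$. This implements Up. For Down, we also advance every origin by 2. The row sums $1\pm J$ are units, since their product is 2 modulo $M$.

*Tests.* Given $r$ and a function $\gamma$ on $[-H,H]$, define $F(x)$ to be 0 before zone $r$, to be $1-\gamma(x-o_r)$ inside it, and to be 1 after it. Insert an item with weights $\omega(i,j)=F(j)-F(j-1)$. Its row sum is 1.

Consider the gaps determined by $y_1,\dots,y_k$. By telescoping, the gap just after $y_r$ has total weight $\gamma(\delta_r)$, the gap just before it has total weight $1-\gamma(\delta_r)$, and all others have total weight 0. Both of these gaps move $y_{r+1},\dots,y_k$ by one, and we advance their origins by one. Thus $\delta_r$ is unchanged with weight $\gamma(\delta_r)$ and increases by one with weight $1-\gamma(\delta_r)$. No other displacement changes.

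For Test$(r,g)$, set $\gamma(14u_r+2c)=g(u_r,c)$ for $u_r\in[0,N)$ and $c\in[0,6]$. Set $\gamma=1$ at all other arguments, including the odd ones. From a represented state, the unchanged branch performs the test, and the other branch makes $\delta_r$ odd. An odd displacement remains odd under every later instruction.

*The chain.* Finally insert $y'_1,\dots,y'_k$. For $y'_r$, use the test construction for zone $r$, with $\gamma$ the indicator of $\delta\equiv10\pmod{14}$. Let $\succ$ be the chain

$$y_1\succ y'_1\succ y_2\succ y'_2\succ\dots\succ y_k\succ y'_k.$$

A ranking is compatible exactly when each $y'_r$ is inserted in the gap just after $y_r$. This multiplies the weight by $\prod_r\gamma(\delta_r)$, which eliminates every history with an odd displacement. The remaining histories are the runs of the program that end at $c=5$, and their total weight is $\sum_uf(u)$.

Every cover edge joins some $y_r$ to a later item $y'_s$. Hence $D^i\subseteq\{y_1,\dots,y_k\}$ for all $i$, with equality just before $y'_1$ is inserted. The cover width is therefore $k$. ∎

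*Proof of Theorem 4.* For part 1, we reduce from counting $k$-cliques, which is #W[1]-complete (Flum and Grohe 2004). Pad the graph with isolated vertices so that its vertex set is $[0,N)$, with $N$ a power of two. The formula

$$f(u)=\prod_{r<s}\ \sum_{a\in[0,N)}\mathbb 1[u_r=a]\cdot\mathbb 1[u_s\text{ is adjacent to }a]$$

has depth $O(\log(kN))$, and $\sum_uf(u)$ is $k!$ times the number of $k$-cliques. Lemma 4, with $J=2N^k$, produces in polynomial time an instance with $n=2k$. Its probability determines this sum, since the sum is less than $M$.

For part 2, we split the inputs into groups, as in Williams (2005). After adding at most $k$ unused inputs, we may assume that they form $k+1$ groups of equal size. Identify the assignments to each group with $[0,N)$, where $N=2^{v/(k+1)}$.

Unfold the circuit and arithmetize its gates, obtaining a 0/1-valued formula of depth $O(h)$. Fixing the first group in all $N$ ways gives formulas $f_1,\dots,f_N$ in $u_1,\dots,u_k$. Apply Lemma 4 with $J=2^v$. Then $N\le m\le N2^{O(h)}$, all weights have $O(\log m)$ bits, and the sum in the lemma is the number of satisfying assignments. This number is less than $M$.

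It remains to find the probability modulo $M$, which is well defined because every $R_i$ is a unit. A ring algorithm can be run directly in $\mathbb Z_M$. A word-RAM algorithm returns a fraction whose denominator divides $\prod_iR_i$, and we reduce this fraction modulo $M$. In both cases the total time is $m^2+m^{k+1-\varepsilon}$, up to polylogarithmic factors. Since $k+1-\varepsilon\ge2$, the stated bound follows. ∎

## Conclusions and Future Work

Inference over RIM takes time $O(m^{\mathsf{cw}+1})$, and this exponent is optimal if general formula satisfiability requires essentially exhaustive search. For posets on few items, Mallows and general RIM behave differently. The former admits an algorithm quadratic in $m$, while the latter is #W[1]-hard. The Mallows algorithm finds the probability of every ranking of the $n$ items, so it also evaluates any Boolean combination of comparisons among them.

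Our results are theoretical, and we have not implemented the algorithms. GapDP needs only simple array operations, but the factor $2^{O(n^4\log n)}$ in Theorem 3 is far too large for practice. We leave open whether it can be reduced to $2^{O(n)}$, and whether the theorem extends to Mallows models with a separate dispersion for each item.

## References

Abboud, A.; Hansen, T. D.; Vassilevska Williams, V.; and Williams, R. 2016. Simulating branching programs with edit distance and friends. In *STOC*.

Ben-Or, M., and Cleve, R. 1992. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21(1):54–58.

Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8(3):225–242.

Crane, H., and DeSalvo, S. 2015. Pattern avoidance for random permutations. arXiv:1509.07941.

Doignon, J.-P.; Pekeč, A.; and Regenwetter, M. 2004. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika* 69(1):33–54.

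Eiben, E.; Ganian, R.; Kangas, K.; and Ordyniak, S. 2016. Counting linear extensions: Parameterizations by treewidth. In *ESA*, 39:1–39:18.

Flum, J., and Grohe, M. 2004. The parameterized complexity of counting problems. *SIAM J. Comput.* 33(4):892–922.

Kangas, K.; Koivisto, M.; and Salonen, S. 2020. A faster tree-decomposition based algorithm for counting linear extensions. *Algorithmica* 82.

Kenig, B.; Ilijasić, L.; Ping, H.; Kimelfeld, B.; and Stoyanovich, J. 2018. Probabilistic inference over repeated insertion models. In *AAAI*.

Lu, T., and Boutilier, C. 2014. Effective sampling and learning for Mallows models with pairwise-preference data. *JMLR* 15(1):3783–3829.

Mallows, C. L. 1957. Non-null ranking models. I. *Biometrika* 44(1–2):114–130.

MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

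Ping, H.; Stoyanovich, J.; and Kimelfeld, B. 2020. Supporting hard queries over probabilistic preferences. arXiv:2003.06984.

Spira, P. M. 1971. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*.

Stanley, R. P. 2012. *Enumerative Combinatorics*, volume 1, second edition. Cambridge University Press.

Tandon, K. 2026. Exact subexponential counting of linear extensions. arXiv:2612.36006.

Wilf, H. S., and Zeilberger, D. 1992. An algorithmic proof theory for hypergeometric (ordinary and "q") multisum/integral identities. *Invent. Math.* 108:575–633.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348(2–3):357–365.
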